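# Half the Inner Dimension: The Exact Query Threshold for Sublinear Regret in Distributed Online Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much inner-level computation distributed online bilevel optimization requires when the inner problems may change arbitrarily between rounds. Let $p$ be the inner dimension and $\kappa$ the inner condition number, and give each agent $K$ gradient or Hessian-vector queries per round. We show that sublinear static regret is achievable **if and only if $K>p/2$**. We first propose a loop-free algorithm that uses $\lfloor p/2\rfloor+1$ queries and has regret $\mathcal O(T^{1-1/(p+2)})$. We then construct a bounded, exactly unbiased hypergradient estimator with worst-case cost $\mathcal O(p)$. It gives the optimal $\mathcal O(\sqrt T)$ regret with a budget independent of the horizon $T$. Both algorithms allow compressed communication and time-varying inequality constraints. Conversely, for $K\le p/2$, every randomized algorithm has linear regret, even with unlimited communication. The optimal long-run regret per round decays like $e^{-\Theta(K/\sqrt\kappa)}$ up to $K=\lfloor p/2\rfloor$, and one more query makes it zero. The budget needed for $\mathcal O(\sqrt T)$ regret is of order $\min\{p,\sqrt\kappa\log T\}$.

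## I. Introduction

In online bilevel optimization, the cost of a decision depends on the solution of an inner problem that changes from round to round. The framework was introduced in [2], and nonconvex versions are studied in [3], [4]. Since each round leaves limited time for computation, most algorithms track the inner solution from a warm start. Their regret bounds then depend on how fast that solution moves.

The authors of [1] treat the convex problem over a network, with compression and time-varying constraints. Their single-loop algorithm uses one inner gradient and one Hessian-vector product per round. Its regret bound contains the inner-level path variation $H_{1,T}$ and the gradient path variation $E_{1,T}$. Both can grow linearly, even for independent and identically distributed (i.i.d.) data. Their multi-loop algorithm removes these terms, but its work per round grows with $T$, as does that of the adaptive method in [4]. This trade-off is described in [1] as fundamental, although no lower bound is given. It is therefore natural to ask whether any fixed budget per round can give sublinear regret under arbitrary variation, and if so, which budget.

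Existing tools do not answer this question. Randomized truncation [5]–[7] reduces bias at small expected cost, but its worst-case cost diverges as the bias vanishes. Lower bounds for randomized linear solvers [8]–[10] concern the accuracy of a single solve. An online learner can tolerate large errors if they average out. Ruling this out for every horizon requires instances that remain indistinguishable after arbitrarily many repetitions.

In this paper, we answer the question exactly. Our contributions are the following.

(i) Theorem 1 shows that $\lfloor p/2\rfloor+1$ queries give sublinear regret with no variation term. The algorithm neither solves nor tracks the inner problem.

(ii) Theorem 2 recovers the dynamic regret and constraint violation bounds of the multi-loop algorithm in [1] with at most $12p+K_0$ queries in every round. Here $K_0$ is independent of $p$ and $T$.

(iii) Theorem 3 shows that $\lfloor p/2\rfloor$ queries force linear regret, so the budget in (i) is optimal in every dimension. Theorem 4 shows that the exponent $1-\Theta(1/p)$ at this budget is unavoidable.

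TABLE I compares these results with earlier ones.

**TABLE I. Inner-level budget and static regret for convex problems**

| Reference | Inner queries per agent per round | Static regret |
|---|---|---|
| [2] | $\Theta(\log t)$ and an exact linear solve | $\mathcal O(\sqrt T)$ plus inner variation |
| [1, Algorithm 1] | $2$ | $\mathcal O(\sqrt T+H_{1,T}+E_{1,T})$ |
| [1, Algorithm 2] | $\mathcal O(\log T+H_{1,T}/T)$ on average | $\mathcal O(\sqrt T)$ |
| Theorem 3 | any $K\le p/2$ | $\Omega(T)$ |
| Theorem 1 | $\lfloor p/2\rfloor+1$ | $\mathcal O(T^{1-1/(p+2)})$ |
| Theorem 4 | any $K\le p-2$ | $\Omega(T^{1-2/(p-K-1)})$ |
| Theorem 2 | $12p+K_0$ | $\mathcal O(\sqrt T)$ |

Section II states the problem. Sections III and IV present the algorithms, and Section V gives the lower bounds. Section VI works through an example, and Section VII concludes. Proofs are in the Appendix.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm. $\mathbb B_r$ is the centered ball of radius $r$ in $\mathbb R^p$, and $|\cdot|$ applied to a region is its volume. $\mathbb S^n$ is the space of symmetric $n\times n$ matrices with inner product $\operatorname{tr}(SX)$. We write $\operatorname{adj}A$ for the adjugate, $e_j$ for a coordinate vector, $\mathcal P_{\mathcal X}$ for projection, $[\cdot]_+$ for the positive part and $\mathbb 1[\cdot]$ for an indicator. The positive constants $c,C$ may change from line to line.

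## II. Preliminaries and Problem Formulation

### A. Graph Theory

The $N$ agents communicate over a directed graph with mixing matrix $W$, which is positive exactly on the edges and the diagonal.

**Assumption 1.** The graph is strongly connected and $W$ is doubly stochastic.

Then $W^TW$ is irreducible and doubly stochastic, so $\|W-\mathbf 1\mathbf 1^T/N\|<1$.

### B. The Cayley Operator

For $X\in\mathbb S^n$, let $\partial$ be the matrix of operators $\partial_{ij}=\frac{1+\delta_{ij}}2\frac{\partial}{\partial X_{ij}}$. Thus $\partial_{ij}\operatorname{tr}(SX)=S_{ij}$. Put $b_k(s)=\prod_{j=0}^{k-1}(s+j/2)$. For $X\succ0$ and index sets $I,J$ of size $k$, the symmetric Cayley identity, which goes back to Gårding, states that

$$\det(\partial_{IJ})(\det X)^s=\pm\, b_k(s)(\det X)^{s-1}\det X_{I^cJ^c}.\tag{1}$$

The sign is $(-1)^{\sum_{i\in I}i+\sum_{j\in J}j}$; see [11, Theorem 2.2].

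### C. Problem Formulation

Let $\mathcal X\subset\mathbb R^q$ be compact and convex, with diameter $D>0$. As in [1], the problem in round $t$ is

$$\min_{x\in\mathcal X}F_t(x)=\frac1N\sum_{i=1}^NF_{i,t}(x)\quad\text{s.t.}\quad h_t(x)\le0,\tag{2}$$

where

$$F_{i,t}(x)=f_{i,t}(x,y_{i,t}^*(x)),\qquad y^*_{i,t}(x)=\arg\min_{y\in\mathbb R^p}g_{i,t}(x,y),$$

and $h_t$ stacks the local constraints $h_{i,t}$. All functions are fixed in advance. The agents choose $x_{i,t}\in\mathcal X$ before gaining access to the functions of round $t$.

For fixed comparators $u_t\in\mathcal X$ with $h_t(u_t)\le0$, let $P_T=\sum_{t<T}\|u_{t+1}-u_t\|$. The network regret and cumulative constraint violation are

$$\text{Net-Reg}(T)=\frac1N\sum_{i,t}\big[F_t(x_{i,t})-F_t(u_t)\big],\qquad \text{Net-CCV}(T)=\frac1N\sum_{i,t}\|[h_t(x_{i,t})]_+\|.$$

Taking $u_t$ to solve (2) gives the dynamic regret of [1]. Taking the best constant feasible comparator gives the static regret $\text{Net-SReg}(T)$.

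The variation $H_{1,T}$ is the sum over $t$ of $\sup_{i,x}\|y^*_{i,t+1}(x)-y^*_{i,t}(x)\|$. The variation $E_{1,T}$ adds the corresponding sums for $\nabla_yf_{i,t}$ and $\nabla^2_{yy}g_{i,t}$.

**Assumption 2.** On $\mathcal X\times\mathbb R^p$, each $\nabla f_{i,t}$ is bounded by $C_f$ and is $L_f$-Lipschitz. Each $F_t$ is convex on $\mathcal X$.

**Assumption 3.** Each $g_{i,t}$ is twice continuously differentiable. On $\mathcal X\times\mathbb R^p$, we have $\mu\mathbf I\preceq\nabla^2_{yy}g_{i,t}\preceq L\mathbf I$ and $\|\nabla^2_{xy}g_{i,t}\|\le C_g$, and both matrices are $L_H$-Lipschitz. Moreover, $\|y^*_{i,t}(x)\|\le R$ on $\mathcal X$.

**Assumption 4.** The components of $h_{i,t}$ are convex and differentiable, and $\|\nabla h_{i,t}\|\le G_h$. Some point of $\mathcal X$ satisfies the constraints of all rounds.

**Assumption 5.** The compressor satisfies $\mathbb E\|\mathcal C(x)-x\|^2\le C_0$ for all $x$.

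**Assumption 6 (Slater's condition).** There is $\bar x\in\mathcal X$ with $h_t(\bar x)\le-\varsigma\mathbf 1$ for all $t$.

The constants above are positive and known, and $\kappa=L/\mu>1$. Constants in our bounds may depend on them and on $N,W,D$. They may also depend on $p$ unless stated otherwise.

An *inner query* returns either the value and $y$-gradient of $g_{i,t}$ at a chosen point, or one product $\nabla^2_{yy}g_{i,t}(x,y)v$. A *$K$-query algorithm* is a possibly randomized algorithm that, for each $(i,t)$, uses at most $K$ inner queries, three evaluations of $(f_{i,t},\nabla f_{i,t})$ and three mixed products $\nabla^2_{xy}g_{i,t}\,v$. The single-loop algorithm of [1] has $K=2$.

**Remark 1.** The bound $R$ is the only addition to the assumptions of [1]; a similar condition appears in [4]. It lets the inner solution jump anywhere in $\mathbb B_R$ in every round. The budget $K$ is a hard cap for each inner problem. Budgets that hold only on average are a different model.

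When $(i,t,x)$ is fixed, we drop it from the notation and write $G(y)=\nabla_yg$, $A(y)=\nabla^2_{yy}g$ and $B(y)=\nabla^2_{xy}g$. Implicit differentiation gives

$$\nabla F_{i,t}(x)=\Psi(y^*),\qquad \Psi=\nabla_xf-BA^{-1}\nabla_yf.\tag{3}$$

Every factor in $\Psi$ is bounded and Lipschitz in $(x,y)$, and $y^*$ is $C_g/\mu$-Lipschitz in $x$. Hence $\Psi$ and $\nabla F_{i,t}$ are bounded and Lipschitz, with constants independent of $p$. Let $L_\Psi$ be the Lipschitz constant of $\Psi$. By strong convexity, $G$ is a diffeomorphism of $\mathbb R^p$ with

$$\mu\|y-y^*\|\le\|G(y)\|\le L\|y-y^*\|.\tag{4}$$

## III. Loop-Free Distributed Compressed Online Primal–Dual Algorithm

### A. Algorithm Description

Both algorithms use a Euclidean, constant-stepsize form of the outer recursion in [1], whose dual update comes from [12]. All $\hat z_{i,1}$ equal a common point of $\mathcal X$. Given a hypergradient estimate $Z_{i,t}$ at $x_{i,t}$, and with $\gamma_0=1/(2G_h^2)$, the updates are

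$$\begin{aligned}
x_{i,t}&=\textstyle\sum_jW_{ij}\hat z_{j,t},\\
z_{i,t+1}&=\mathcal P_{\mathcal X}\big(x_{i,t}-\alpha Z_{i,t}-\gamma_0\nabla h_{i,t}(x_{i,t})^T[h_{i,t}(x_{i,t})]_+\big),\\
\hat z_{i,t+1}&=\mathcal P_{\mathcal X}\big(\hat z_{i,t}+T^{-1}\mathcal C(T(z_{i,t+1}-\hat z_{i,t}))\big).
\end{aligned}\tag{5}$$

Only the output of $\mathcal C$ is transmitted. The new part is the construction of $Z_{i,t}$.

We start from the change of variables behind Kac's counting formula [13]. If $\phi$ is a probability density concentrated near zero, then

$$\Psi(y^*)\approx\int\phi(G)\big(\det A\;\nabla_xf-B\operatorname{adj}A\;\nabla_yf\big)\,dy.$$

The integrand contains neither $y^*$ nor $A^{-1}$. Integration by parts will replace $\det A$ by $\operatorname{adj}A$, whose entries are determinants of order $p-1$. We estimate these with half that many products.

For $p=1$, set $M=1$. For $p\ge2$, let $m=p-1$ and $k=\lfloor p/2\rfloor=\lceil m/2\rceil$. Fix a smooth probability density $\pi$ on $\mathbb S^m$ supported in

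$$\mathcal S=\{S:\|S-\operatorname{diag}(1,-1,1,\dots)\|\le1/2\}.$$

Draw $S$ uniformly from $\mathcal S$. It has at most $k$ eigenvalues of each sign, so

$$S=\sum_{l=1}^k(a_la_l^T-\tilde a_l\tilde a_l^T)$$

for suitable vectors $a_l,\tilde a_l$. Independently draw a uniform unit vector $w\in\mathbb R^p$, and let the columns of $Q$ be an orthonormal basis of $w^\perp$. From the $k$ products $AQ(a_l+\tilde a_l)$, compute

$$\begin{aligned}
\sigma&=\sum_{l=1}^k(a_l-\tilde a_l)^TQ^TAQ(a_l+\tilde a_l),\\
M&=\frac{(-\sigma)^m|\mathcal S|}{m!}\,[\det(\partial)\pi](S)\cdot\frac p2\big((p+2)ww^T-\mathbf I\big).
\end{aligned}\tag{6}$$

Lemma 2 shows that $\mathbb EM=\operatorname{adj}A$.

For $\varepsilon\in(0,1]$, put $\tau=\varepsilon^{p+1}$ and

$$\phi(\xi)=\frac{\mathbb 1[\|\xi\|\le\mu\varepsilon]}{|\mathbb B_{\mu\varepsilon}|},\qquad \Xi(\xi)=\frac{\xi}{p|\mathbb B_1|\max\{\|\xi\|,\mu\varepsilon\}^p},$$

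$$\psi(y)=\min\{1,[R+2-\|y\|]_+\}\,\nabla_xf(x,y).$$

**Algorithm 1.** In round $t$, each agent does the following at $x=x_{i,t}$.

1. Draw $y$ uniformly from $\mathbb B_{R+3}$ and, independently, $j$ uniformly from $\{1,\dots,p\}$.
2. Query $G(y)$, and form $M$ by (6) with $A=A(y)$ and fresh randomness.
3. Apply (5) with

$$Z=-|\mathbb B_{R+3}|\Big(p\,[M\,\Xi(G(y))]_j\,\frac{\psi(y+\tau e_j)-\psi(y)}\tau+\phi(G(y))\,B(y)M\nabla_yf(x,y)\Big).\tag{7}$$

No inner query depends on the answer to another, so all of them can be issued in parallel.

### B. Performance Analysis

Fix $\theta\in(0,1)$ and let $\Lambda_T=T^{\theta}(1+P_T)+T^{1-\theta}$.

**Theorem 1.** Suppose Assumptions 1–5 hold. Algorithm 1 uses $\lfloor p/2\rfloor+1$ inner queries per agent per round. With $\alpha=\varepsilon^{p/2}T^{-\theta}$, it satisfies

$$\mathbb E[\text{Net-Reg}(T)]=\mathcal O(\varepsilon^{-p/2}\Lambda_T+\varepsilon T),$$

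$$\mathbb E[\text{Net-CCV}(T)]=\begin{cases}\mathcal O(T^{1-\theta/2})&\text{in general},\\ \mathcal O(T^{1-\theta})&\text{under Assumption 6}.\end{cases}\tag{8}$$

In particular, $\theta=1/2$ and $\varepsilon=T^{-1/(p+2)}$ give $\mathbb E[\text{Net-SReg}(T)]=\mathcal O(T^{1-1/(p+2)})$.

*Proof:* See Appendix B.

**Remark 2.** The constants in Theorem 1 grow rapidly with $p$. The purpose of Algorithm 1 is to attain the smallest possible budget. The next algorithm uses more queries and has constants independent of $p$.

## IV. Bounded-Loop Distributed Compressed Online Primal–Dual Algorithm

### A. Algorithm Description

After $k$ gradient queries from the origin, Nesterov's method [14, Section 2.2] returns $y_k$ with

$$\|y_k-y^*\|^2\le(1+\kappa)e^{-k/\sqrt\kappa}\|y^*\|^2.\tag{9}$$

Set

$$r_0=\min\{R,\mu/(4\kappa L_H)\},\qquad K_0=\big\lceil\sqrt\kappa\ln\big((1+\kappa)R^2/r_0^2\big)\big\rceil.$$

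Then $K_0$ steps give a point $\bar y$ within $r_0$ of $y^*$.

For a starting point $y$, run Newton's iteration with the Hessian frozen at $y$:

$$y^0=y,\qquad y^{l+1}=y^l-A(y)^{-1}G(y^l),\qquad \Theta(y)=\Psi(y^{2p}).\tag{10}$$

Computing $\Theta(y)$ takes $2p$ gradients and two full Hessians, hence $4p$ inner queries. The same queries give

$$U(y)=\Big(\frac{\|G(y)\|}{\mu r_0}\Big)^p,\qquad \lambda(y)=\mathbb 1[U(y)\le1]\,(2/\mu)^p\det A(y).$$

Each $\Theta(y)$ has a small error. A weighted combination of three of them cancels this error exactly in expectation.

**Algorithm 2.** In round $t$, each agent does the following at $x=x_{i,t}$.

1. Compute $\bar y$ by $K_0$ steps of Nesterov's method.
2. Draw $y,y'$ independently and uniformly from $\bar y+\mathbb B_{2r_0}$.
3. Apply (5) with

$$Z=\Theta(\bar y)+\lambda(y)\big(\Theta(y)-\Theta(\bar y)\big)+\lambda(y)\lambda(y')\frac{\mathbb 1[U(y')<U(y)]}{U(y)^2}\big(\Theta(y')-\Theta(y)\big).\tag{11}$$

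The last term plays the role of the telescoping correction in [5]. Here the rare, highly accurate evaluations come from a fortunate starting point, so they take no extra time.

### B. Performance Analysis

**Theorem 2.** Suppose Assumptions 1–5 hold. Algorithm 2 uses at most $12p+K_0$ inner queries per agent per round. Its estimator satisfies

$$\mathbb EZ=\nabla F_{i,t}(x),\qquad \|Z-\nabla F_{i,t}(x)\|\le5L_\Psi r_0\quad\text{almost surely}.$$

With $\alpha=T^{-\theta}$, we have $\mathbb E[\text{Net-Reg}(T)]=\mathcal O(\Lambda_T)$, and (8) holds. The constants are independent of $p$.

*Proof:* See Appendix C.

## V. Lower Bounds

### A. Hard Instances

Let

$$\zeta=\frac{\kappa+1}{\kappa-1},\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad r=R(\zeta-1).$$

For $d\le p$, put $n=d+1$ and $\mathcal B=\{X\in\mathbb S^n:\|X\|<1\}$. Given $X\in\mathcal B$ and $y=(y',y'')\in\mathbb R^d\times\mathbb R^{p-d}$, define

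$$Y=\zeta\mathbf I+X=\begin{pmatrix}Y_0&b\\b^T&Y_{nn}\end{pmatrix},\qquad g_X(y)=\frac{L-\mu}4\begin{pmatrix}y'\\r\end{pmatrix}^TY\begin{pmatrix}y'\\r\end{pmatrix}+\frac\mu2\|y''\|^2.\tag{12}$$

The spectrum of $Y$ lies in $[\zeta-1,\zeta+1]$, and $\|b\|\le1$. Hence $g_X$ satisfies Assumption 3, with minimizer $y^*=(-rY_0^{-1}b,0)$. Every inner query can be answered from one product with $X$, and all mixed products vanish.

### B. Performance Limits

The following bounds allow unlimited communication and memory. They also allow the queries to $g_{i,t}$ to be postponed to later rounds. All instances have $h_{i,t}\equiv-\varsigma$ and satisfy Assumptions 2–4 and 6.

**Theorem 3.** Let $1\le K\le p/2$ and $1\le T_0\le T$ be integers. For every $K$-query algorithm, there is an instance with $H_{1,T}+E_{1,T}\le(2R+L+C_f)T_0$ and

$$\mathbb E[\text{Net-SReg}(T)]\ge c\,K^{-7}\rho^{2K}\,T_0,$$

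where $c$ is independent of $p,K,T_0,T$. This holds even if the outer costs are known in advance.

*Proof:* See Appendix D.

**Theorem 4.** Let $1\le K\le p-2$. For every $K$-query algorithm and every $T$, there is an instance with

$$\mathbb E[\text{Net-SReg}(T)]\ge c\,T^{1-2/(p-K-1)}.$$

*Proof:* See Appendix E.

Let $\mathcal R(p,K,T)$ be the minimax expected static network regret of $K$-query algorithms under Assumptions 1–5, where $K\ge1$.

**Corollary 1.** We have $\mathcal R(p,K,T)=o(T)$ if and only if $K>p/2$. Moreover, the following hold with constants independent of $p,K,T$.

(i) If $K\le p/2$, then

$$cK^{-7}\rho^{2K}T\le\mathcal R(p,K,T)\le C\big(\sqrt T+e^{-K/(4\sqrt\kappa)}T\big).$$

(ii) If $K\ge12p+K_0$, then $\mathcal R(p,K,T)=\Theta(\sqrt T)$.

(iii) Let $\kappa\ge2$ and $T\ge2$, and fix a sufficiently large constant $C_*$. The least budget $K^*$ with $\mathcal R(p,K^*,T)\le C_*\sqrt T$ satisfies

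$$\min\Big\{\frac p2,\ \frac{\sqrt\kappa}{12}\ln T-C\Big\}\le K^*\le\min\big\{12p+K_0,\ \lceil2\sqrt\kappa\ln T\rceil\big\}.$$

*Proof:* See Appendix F.

**Remark 3.** The factor $1/2$ comes from symmetry. The $K$ products $XV$ determine $\operatorname{tr}(SX)$ whenever $S=V\tilde V^T+\tilde VV^T$. Such matrices $S$ fill an open subset of $\mathbb S^n$ if $2K\ge n$, and they are all singular if $2K<n$. The underlying duality between spanning by ridge functions and the vanishing of a polynomial on their directions is classical [15]. Theorem 1 uses it with $n=p-1$ and one extra gradient. Theorem 3 uses it with $n\le p+1$, in a form that is quantitative and covers adaptive queries.

**Remark 4.** The lower bounds concern static regret, and therefore also guarantees that hold for all feasible comparator sequences. We make no such claim for regret measured only against slowly moving solutions of (2).

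## VI. Illustrative Example

Consider the budget $K=2$ of the single-loop algorithm in [1]. By Corollary 1, it permits sublinear static regret under arbitrary variation exactly when $p\le3$. For $p\ge4$, Theorem 3 shows that the linear dependence on $H_{1,T}+E_{1,T}$ in [1, Corollary 1] is optimal as a function of this sum, up to values of order $T$.

For $p=3$, the estimator (6) can be replaced by a closed form. If $(u,v)$ is a uniform orthonormal frame of the plane and $A'\in\mathbb S^2$, averaging over the angle gives

$$\det A'=\mathbb E\big[(v^TA'v)^2-3(u^TA'v)^2\big].$$

Now draw a uniform orthonormal frame $(u,v,w)$ of $\mathbb R^3$. The proof of Lemma 2 shows that

$$M=\tfrac32\big[(v^TAv)^2-3(u^TAv)^2\big](5ww^T-\mathbf I)$$

is unbiased for $\operatorname{adj}A$. It uses only the product $Av$. Algorithm 1 then has static regret $\mathcal O(T^{4/5})$, however the inner problems vary.

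## VII. Conclusions

This paper showed that a fixed inner-level budget gives sublinear static regret under arbitrary variation exactly when it exceeds half the inner dimension. A budget linear in that dimension already gives the single-level rate. Below the threshold, no algorithm improves on accelerated inner solvers by more than a constant factor in the decay exponent. The smallest fixed budget giving $\mathcal O(\sqrt T)$ regret lies between $p-5$ and $12p+K_0$, and its exact value remains open. All results assume exact oracles, and the noisy case is left for future work.

## Appendix

### A. Useful Lemmas

The first lemma adapts the analysis of [1], [12] to random hypergradient estimates.

**Lemma 1.** Suppose Assumptions 1–5 hold. Suppose that, conditionally on the past,

$$\|\mathbb EZ_{i,t}-\nabla F_{i,t}(x_{i,t})\|\le\beta,\qquad\mathbb E\|Z_{i,t}\|^2\le C_Z\Gamma^2,$$

where $\Gamma\ge1$. Then (5) with $\alpha=T^{-\theta}/\Gamma$ satisfies $\mathbb E[\text{Net-Reg}(T)]=\mathcal O(\Gamma\Lambda_T+\beta T)$ and (8). The constants depend on $p$ only through $C_Z$.

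*Proof:* Put $\eta=T^{-\theta}$, $v_{i,t}=[h_{i,t}(x_{i,t})]_+$ and $\epsilon_{i,t}=\|\hat z_{i,t+1}-z_{i,t+1}\|$. Projection is nonexpansive, so $\mathbb E\epsilon_{i,t}\le\sqrt{C_0}/T$. Convexity of $h_{i,t}$ and the identity $2\gamma_0^2G_h^2=\gamma_0$ give

$$\begin{aligned}\|z_{i,t+1}-u_t\|^2\le{}&\|x_{i,t}-u_t\|^2-2\alpha\langle Z_{i,t},x_{i,t}-u_t\rangle+2\alpha^2\|Z_{i,t}\|^2\\&-\gamma_0\|v_{i,t}\|^2+2\gamma_0v_{i,t}^Th_{i,t}(u_t).\end{aligned}$$

Set $u_{T+1}=u_T$. Double stochasticity and the diameter bound give

$$\sum_i\|x_{i,t+1}-u_{t+1}\|^2\le\sum_i\big(\|z_{i,t+1}-u_t\|^2+2D\epsilon_{i,t}+2D\|u_{t+1}-u_t\|\big).$$

Summing these inequalities over time yields

$$\sum_{i,t}\mathbb E\big[2\alpha\langle Z_{i,t},x_{i,t}-u_t\rangle+\gamma_0\|v_{i,t}\|^2-2\gamma_0v_{i,t}^Th_{i,t}(u_t)\big]\le C(1+P_T+\eta^2T).\tag{13}$$

Let $\Delta_t=\max_{i,j}\|x_{i,t}-x_{j,t}\|$. The stacked deviation from the network average starts at zero. In each round it is perturbed by at most $\sum_i\|\hat z_{i,t+1}-x_{i,t}\|$ and then contracted by $\|W-\mathbf 1\mathbf 1^T/N\|$. Since $\|\hat z_{i,t+1}-x_{i,t}\|\le\epsilon_{i,t}+\alpha\|Z_{i,t}\|+\gamma_0G_h\|v_{i,t}\|$, summing the geometric series gives

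$$\sum_t\mathbb E\Delta_t\le C\Big(1+\eta T+\sum_{i,t}\mathbb E\|v_{i,t}\|\Big).\tag{14}$$

Because $F_t$ is convex and each $\nabla F_{i,t}$ is bounded and Lipschitz,

$$F_t(x_{j,t})-F_t(u_t)\le\frac1N\sum_i\langle\nabla F_{i,t}(x_{i,t}),x_{i,t}-u_t\rangle+C\Delta_t.$$

With (13), (14) and $h_t(u_t)\le0$, this bounds the expected regret by

$$\frac{C(1+P_T+\eta^2T)}\alpha+D\beta T+C(1+\eta T)+\sum_{i,t}\mathbb E\Big[C\|v_{i,t}\|-\frac{\gamma_0\|v_{i,t}\|^2}{2N\alpha}\Big].$$

Each term of the last sum is at most $C\alpha$, which proves the regret bound.

Next take a constant feasible comparator in (13). The inner products contribute $\mathcal O(\eta T)$ in absolute value, so $\sum\mathbb E\|v_{i,t}\|^2=\mathcal O(T^{1-\theta})$. By Cauchy–Schwarz, $\sum\mathbb E\|v_{i,t}\|=\mathcal O(T^{1-\theta/2})$. Under Assumption 6, we have $-v_{i,t}^Th_{i,t}(\bar x)\ge\varsigma\|v_{i,t}\|$, so the choice $u_t=\bar x$ improves this to $\mathcal O(T^{1-\theta})$. Finally,

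$$\text{Net-CCV}(T)\le\sum_{i,t}\|v_{i,t}\|+NG_h\sum_t\Delta_t,$$

and (14) gives (8). ∎

**Lemma 2.** For $A\in\mathbb S^p$ with $\|A\|\le L$, the matrix $M$ in (6) is uniformly bounded, and $\mathbb EM=\operatorname{adj}A$.

*Proof:* The case $p=1$ is immediate. Let $A'=Q^TAQ$. Symmetry gives $\sigma=\operatorname{tr}(SA')$, so $M$ is bounded. Differentiating in $S$ gives $\det(\partial)\sigma^m=m!\det A'$. Integration by parts therefore yields

$$\int\frac{(-\sigma)^m}{m!}\det(\partial)\pi\,dS=\det A'=w^T(\operatorname{adj}A)w.$$

For any $H\in\mathbb S^p$, the moments of the uniform unit vector are

$$\mathbb E[w^THw]=\frac{\operatorname{tr}H}p,\qquad\mathbb E[(w^THw)ww^T]=\frac{2H+(\operatorname{tr}H)\mathbf I}{p(p+2)}.$$

Taking $H=\operatorname{adj}A$ proves the claim. ∎

The remaining lemmas use the notation of (12) and a standard fact about adaptive queries. Let $\gamma_n$ be the standard Gaussian density on $\mathbb S^n$. Suppose a deterministic procedure adaptively multiplies $X\sim\gamma_n$ by the columns of $V$.

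**(G)** Given the transcript, $X$ has density proportional to $\gamma_n$ on the affine space of matrices consistent with the answers. This space is a translate of $\mathcal N_V=\{X:XV=0\}$.

This follows by induction. Each query is fixed by the earlier answers, and Gaussian components in orthogonal subspaces are independent. Randomized procedures are handled by conditioning on their random seed.

**Lemma 3.** Let $n=2K+1$. On $\mathcal B$, define $\omega=\det(\mathbf I-X^2)$ and $\nu=\det(\partial)\omega^2$, and extend both by zero. Put $\mathcal I_a=\int\omega^a$.

(i) For every $\varphi$ smooth near the closure of $\mathcal B$, we have $\int\varphi\nu=(-1)^n\int\omega^2\det(\partial)\varphi$.

(ii) $0<\|\nu\|_1^2\le b_n(1)b_n(4)\mathcal I_1\mathcal I_2$.

(iii) The functions $2[\pm\nu]_+/\|\nu\|_1$ are densities of probability laws $\mathbb P_\pm$ on $\mathcal B$. The transcript of any $K$ adaptive products with $X$ has the same law under $\mathbb P_+$ and $\mathbb P_-$.

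*Proof:* (i) The Leibniz rule and the expansion of the determinant of a sum give

$$\det(\partial)(\varphi_1\varphi_2)=\sum_{|I|=|J|}\pm\big[\det(\partial_{IJ})\varphi_1\big]\big[\det(\partial_{I^cJ^c})\varphi_2\big].$$

Apply this to $\det(\mathbf I+X)^a$ and $\det(\mathbf I-X)^a$, and use (1). On $\mathcal B$ we obtain $\det(\partial)\omega^a=\omega^{a-1}\mathsf P_a$, where $\mathsf P_a$ is a polynomial in $(a,X)$. In particular, $\nu=\omega\mathsf P_2$ is continuous on $\mathbb S^n$.

For real $a>n$, the function $\omega^a$ is $C^n$ and compactly supported. Integration by parts gives

$$\int_{\mathcal B}\varphi\,\omega^{a-1}\mathsf P_a=(-1)^n\int_{\mathcal B}\omega^a\det(\partial)\varphi.$$

Both sides are analytic for $\operatorname{Re}a>1$, so the identity holds at $a=2$.

(ii) Compare the terms of highest degree in the polynomial identity

$$\det(\partial)\det(\mathbf I-X^2)^2=\det(\mathbf I-X^2)\,\mathsf P_2.$$

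By (1), $\mathsf P_2$ has degree $n$ and leading part $(-1)^nb_n(4)\det X$. Hence $\nu\ne0$ and $\det(\partial)\mathsf P_2=(-1)^nb_n(4)b_n(1)$. Part (i) with $\varphi=\mathsf P_2$ gives $\int\omega\mathsf P_2^2=b_n(1)b_n(4)\mathcal I_2$. Cauchy–Schwarz now proves (ii).

(iii) Apply (i) to $\varphi=e^{\mathrm i\operatorname{tr}(SX)}$. Since $\det(\partial)\varphi=\mathrm i^n(\det S)\varphi$, the Fourier transform of $\nu$ vanishes at every singular $S$. In particular $\int\nu=0$, so $\mathbb P_\pm$ are probability laws.

Fix $V\in\mathbb R^{n\times K}$. Every element of $\mathcal N_V^\perp$ has the form $V\tilde V^T+\tilde VV^T$ and has rank at most $2K<n$. Thus the function

$$X_0\mapsto\int_{X_0+\mathcal N_V}\nu,\qquad X_0\in\mathcal N_V^\perp,$$

has zero Fourier transform. It is continuous and compactly supported, so it vanishes everywhere.

By (G), the Gaussian conditional expectation of $\nu/\gamma_n$ given the transcript is therefore zero. Hence $\int_{\mathcal E}\nu=0$ for every event $\mathcal E$ determined by the transcript, which means $\mathbb P_+(\mathcal E)=\mathbb P_-(\mathcal E)$. ∎

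**Lemma 4.** In the setting of Lemma 3, with $K\ge1$, let $\Phi(X)=\|Y_0^{-1}b\|^2$. For an absolute constant $c$,

$$\mathbb E_+\Phi-\mathbb E_-\Phi\ge c\,\kappa^{-1}n^{-7}\rho^n.$$

*Proof:* Let $\partial^0$ be the leading $d\times d$ block of $\partial$, where $d=n-1$. Expanding along the last row and column gives

$$\det(\partial)=\partial_{nn}\det(\partial^0)-\frac14\sum_{i,j}(\operatorname{adj}\partial^0)_{ij}\frac{\partial^2}{\partial b_i\partial b_j}.$$

We have $\partial_{nn}\Phi=0$ and

$$\frac{\partial^2\Phi}{\partial b_i\partial b_j}=2(Y_0^{-2})_{ij}=-2(\operatorname{tr}\partial^0)\,\partial^0_{ij}\ln\det Y_0.$$

Differentiating (1) in $s$ at zero gives $\det(\partial^0)\ln\det Y_0=(d-1)!\,2^{1-d}/\det Y_0$. Therefore

$$\det(\partial)\Phi=\frac d2(\operatorname{tr}\partial^0)\det(\partial^0)\ln\det Y_0=-\frac{d!}{2^d}\,\frac{\operatorname{tr}Y_0^{-1}}{\det Y_0}.$$

Now $\operatorname{tr}Y_0^{-1}\ge d/(\zeta+1)$ and $\det Y/\det Y_0=1/(Y^{-1})_{nn}\ge\zeta-1$. Define

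$$J(\zeta)=\mathcal I_2^{-1}\int\omega^2\det(\zeta\mathbf I+X).$$

Since $n$ is odd, Lemma 3(i) and Jensen's inequality give

$$\int\Phi\nu\ge\frac{d!}{2^d}\,\frac{d\,\mathcal I_2}{\kappa J(\zeta)}.$$

Also $b_n(1)=(n+1)!/2^n$ and $b_n(4)=(n+7)!/(7!\,2^n)$, so $\sqrt{b_n(1)b_n(4)}\le Cn^5d!/2^d$. By Lemma 3(ii),

$$\mathbb E_+\Phi-\mathbb E_-\Phi=\frac{2\int\Phi\nu}{\|\nu\|_1}\ge\frac{c}{\kappa n^4J(\zeta)}\sqrt{\frac{\mathcal I_2}{\mathcal I_1}}.\tag{15}$$

Two classical integrals control the remaining factors. The matrix beta integral [16] is

$$\int_{0\prec U\prec\mathbf I}[\det U\det(\mathbf I-U)]^a\,dU=\frac{\Gamma_n(a+\frac{n+1}2)^2}{\Gamma_n(2a+n+1)},$$

where the multivariate gamma function satisfies $\Gamma_n(s+1)/\Gamma_n(s)=\prod_{j=0}^{n-1}(s-j/2)$. Substituting $U=(\mathbf I+X)/2$ gives

$$\frac{\mathcal I_2}{\mathcal I_1}=4^n\prod_{j=0}^{n-1}\frac{(n+3-j)^2}{(2n+6-j)(2n+8-j)}=\frac{4^n\binom{n+3}3^2}{\binom{2n+6}n\binom{2n+8}n}\ge c\,n^64^{-n}.\tag{16}$$

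Under the density $\omega^2/\mathcal I_2$, the eigenvalues of $X$ have density proportional to $\prod_i(1-x_i^2)^2\prod_{i<j}|x_i-x_j|$ on $[-1,1]^n$. Aomoto's formula [17] states that the expected characteristic polynomial of this ensemble is the monic Jacobi polynomial with parameters $(5,5)$. By the symmetry $X\mapsto-X$, this polynomial is $J$.

The standard Jacobi polynomial $P_n^{(5,5)}$ has leading coefficient $2^{-n}\binom{2n+10}n$ and maximum modulus $\binom{n+5}5$ on $[-1,1]$ [18]. Using $\binom{2n+10}n\ge4^n/(2n+1)$, we obtain $\max_{[-1,1]}|J|\le Cn^62^{-n}$. Chebyshev's growth bound for polynomials then gives

$$J(\zeta)\le\big(\zeta+\sqrt{\zeta^2-1}\big)^n\max_{[-1,1]}|J|\le Cn^6(2\rho)^{-n}.\tag{17}$$

Substituting (16) and (17) into (15) completes the proof. ∎

**Lemma 5.** Let $d=p$ and $s=p-K-1\ge1$. Draw $X$ from $\gamma_n$ conditioned on $\mathcal B$. Any point $\hat y$ computed from $K$ adaptive products with $X$ satisfies

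$$\mathbb P(\|\hat y-y^*\|\le\varepsilon)\le C\varepsilon^s\qquad\text{for all }\varepsilon>0.$$

*Proof:* By Gram–Schmidt, we may assume that the queries $v_1,\dots,v_K$ are orthonormal. Add a further orthonormal query $v_{K+1}$ so that their span contains $(\hat y,r)$. For $0\le k\le K$, define

$$\mathcal L_k=\operatorname{span}(e_n,Yv_1,\dots,Yv_k),\qquad\delta_k=\operatorname{dist}(Yv_{k+1},\mathcal L_k).$$

Work first under the unconditioned Gaussian law. Let $\mathcal E_k$ be the event that the first $k$ answers are consistent with some matrix in $\mathcal B$.

On $\mathcal E_k$, take $u\perp\mathcal L_k$ and write $u=u_1+u_2$, where $u_1$ is its projection onto $\operatorname{span}(v_1,\dots,v_k)$. A consistent matrix $Y'$ with spectrum in $[\zeta-1,\zeta+1]$ satisfies $u^TY'u_1=0$. Hence

$$(\zeta-1)\|u_1\|^2\le(\zeta+1)\|u_1\|\|u_2\|,$$

so $\|u_1\|\le\kappa\|u_2\|$. By (G), the conditional variance of $u^TYv_{k+1}$ is at least

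$$\|u_2\|^2/2\ge\|u\|^2/(2+2\kappa^2).$$

Since $\dim\mathcal L_k^\perp\ge p-k\ge s+1$, we can project $Yv_{k+1}$ onto an $(s+1)$-dimensional subspace of $\mathcal L_k^\perp$. This projection has a uniformly bounded conditional density. The function $\|\xi\|^{-s}$ is locally integrable in $\mathbb R^{s+1}$, so the conditional mean of $\delta_k^{-s}$ is at most $C$ on $\mathcal E_k$. The event $X\in\mathcal B$ implies every $\mathcal E_k$, and successive conditioning gives

$$\mathbb E\Big[\mathbb 1[X\in\mathcal B]\prod_{k=0}^K\delta_k^{-s}\Big]\le C.\tag{18}$$

The product $\prod_k\delta_k$ equals the product of the singular values of the first $p$ rows of $Y[v_1,\dots,v_{K+1}]$. The first $p$ entries of $Y(\hat y,r)$ are $Y_0(\hat y-y^*)$. Thus, if $X\in\mathcal B$ and $\|\hat y-y^*\|\le\varepsilon$, the least singular value is at most $(\zeta+1)\varepsilon/r$. The others are at most $\zeta+1$, so $\prod_k\delta_k\le C\varepsilon$. Apply Markov's inequality to (18) and divide by the Gaussian probability of $\mathcal B$. ∎

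### B. Proof of Theorem 1

Let $\mathcal V(y)=\operatorname{adj}A(y)\,\Xi(G(y))$. The function $\psi$ is Lipschitz and supported in $\mathbb B_{R+2}$. By (4), $\phi\circ G$ is supported within distance $\varepsilon$ of $y^*$, where $\psi=\nabla_xf$. Both terms in (7) therefore vanish outside $\mathbb B_{R+3}$, and Lemma 2 gives

$$\mathbb EZ=-\sum_j\int\mathcal V_j(y)\frac{\psi(y+\tau e_j)-\psi(y)}\tau\,dy-\int\phi(G)B\operatorname{adj}A\,\nabla_yf\,dy.\tag{19}$$

The first term equals

$$-\sum_j\int_0^1\!\!\int\frac{\partial\psi}{\partial y_j}(y)\,\mathcal V_j(y-s\tau e_j)\,dy\,ds.$$

The field $\mathcal V$ is $\mathcal O(\varepsilon^{-p})$-Lipschitz. Removing the shift $s\tau e_j$ therefore changes this term by $\mathcal O(\tau\varepsilon^{-p})=\mathcal O(\varepsilon)$.

Now substitute $\xi=G(y)$, with $d\xi=\det A\,dy$. Writing $\mathrm D$ for the Jacobian and using $\operatorname{div}\Xi=\phi$, we obtain

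$$-\int\mathrm D\psi\,\mathcal V\,dy=-\int\mathrm D(\psi\circ G^{-1})\,\Xi\,d\xi=\int\psi(G^{-1}(\xi))\phi(\xi)\,d\xi.$$

The integration by parts is valid because both factors are Lipschitz and $\psi\circ G^{-1}$ has compact support. The same substitution in the second term of (19) yields

$$\mathbb EZ=\int\Psi(G^{-1}(\xi))\phi(\xi)\,d\xi+\mathcal O(\varepsilon)=\Psi(y^*)+\mathcal O(\varepsilon).$$

The matrix $M$ and the difference quotients of $\psi$ are bounded, and $\det A\ge\mu^p$. Consequently,

$$\mathbb E\|Z\|^2\le C\int_{\|\xi\|\le L(2R+3)}\big(\|\Xi(\xi)\|^2+\phi(\xi)^2\big)\,d\xi\le C\varepsilon^{-p}.$$

The last step uses $\|\Xi(\xi)\|^2\le C\varepsilon^{1-p}\|\xi\|^{1-p}$. Lemma 1 with $\Gamma=\varepsilon^{-p/2}$ and $\beta=C\varepsilon$ completes the proof. ∎

### C. Proof of Theorem 2

The warm start and the three evaluations of $\Theta$ use $K_0+12p$ inner queries.

Suppose $e=\|y-y^*\|\le r_0$ and $\|y^l-y^*\|\le e$. Write $G(y^l)=\bar A(y^l-y^*)$, where $\bar A$ averages the Hessian over the segment from $y^*$ to $y^l$. This segment lies within $2e$ of $y$, so

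$$\|y^{l+1}-y^*\|\le\frac{\|A(y)-\bar A\|}\mu\|y^l-y^*\|\le\frac{2L_He}\mu\|y^l-y^*\|\le\frac e{2\kappa r_0}\|y^l-y^*\|.$$

By induction this holds at every step of (10). Put $\mathsf e(y)=\Theta(y)-\Psi(y^*)$ and $c_0=L_\Psi r_0(2\kappa)^{-2p}$. By (4), $e\le r_0U(y)^{1/p}$. Hence

$$\|\mathsf e(\bar y)\|\le c_0,\qquad\|\mathsf e(y)\|\le c_0U(y)^2\quad\text{whenever }U(y)\le1.\tag{20}$$

Since $0\le\lambda\le(2\kappa)^p$, equations (11) and (20) give

$$\|Z-\Psi(y^*)\|\le c_0\big(1+2(2\kappa)^p+2(2\kappa)^{2p}\big)\le5L_\Psi r_0.$$

The set $\{U\le1\}$ lies in $\bar y+\mathbb B_{2r_0}$. For any integrable $\varphi$, changing variables gives

$$\mathbb E[\lambda(y)\varphi(y)]=\frac1{|\mathbb B_{\mu r_0}|}\int_{\mathbb B_{\mu r_0}}\varphi(G^{-1}(\xi))\,d\xi.$$

Thus weighting by $\lambda(y)\lambda(y')$ defines a probability law, with expectation $\mathbb E^*$. Under it, $y$ and $y'$ are i.i.d., and $U=U(y)$ and $U'=U(y')$ are uniform on $[0,1]$. Therefore

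$$\begin{aligned}\mathbb EZ-\Psi(y^*)&=\mathbb E^*\mathsf e(y)+\mathbb E^*\big[\mathbb 1[U'<U]\,U^{-2}(\mathsf e(y')-\mathsf e(y))\big]\\&=\mathbb E^*\big[\mathsf e(y)\big(1+(U^{-1}-1)-U^{-1}\big)\big]=0.\end{aligned}$$

The second line uses $\int_u^1s^{-2}ds=u^{-1}-1$ and $\int_0^uu^{-2}ds=u^{-1}$. All integrals converge absolutely by (20). Lemma 1 with $\beta=0$ and $\Gamma=1$ gives the remaining claims. ∎

### D. Proof of Theorem 3

Use (12) with $d=2K$. Consider two environments, indexed by $\pm$. For $t\le T_0$, draw the matrices $X_{i,t}$ independently from $\mathbb P_\pm$ and set $g_{i,t}=g_{X_{i,t}}$. Since $\|y^*\|^2=r^2\Phi$, Lemma 4 lets us write

$$\mathbb E_\pm\|y^*\|^2=m_0\pm\delta,\qquad m_0\in[0,R^2],\qquad\delta\ge cK^{-7}\rho^{2K}.$$

Let $\ell$ be an affine function mapping $\mathcal X$ onto $[-1,1]$, with $\|\nabla\ell\|=2/D$. Let $\chi$ be smooth, equal to the identity on $[0,R^2]$ and constant beyond $2R^2$. In both environments, set

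$$f_{i,t}(x,y)=c_f\,\ell(x)\big(\chi(\|y\|^2)-m_0\big),\qquad t\le T_0.$$

Each $F_t$ is affine. Assumption 2 holds for a constant $c_f>0$ depending only on $C_f,L_f,R,D$. For $t>T_0$, set $f_{i,t}=0$ and $g_{i,t}=\frac\mu2\|y\|^2$. Then $H_{1,T}\le2RT_0$ and $E_{1,T}\le LT_0+C_f$.

Change the law of the matrices from $\mathbb P_+$ to $\mathbb P_-$ one at a time. Conditionally on the other matrices and all random seeds, the entire network is a procedure making at most $K$ products with the matrix being changed. By Lemma 3(iii), the law of its decisions does not change. Hence

$$\bar\ell_t=\frac1N\sum_i\mathbb E\,\ell(x_{i,t})$$

is the same in both environments.

For $t\le T_0$, we have $\mathbb E_\pm F_t(x)=\pm c_f\delta\,\ell(x)$. The decisions of round $t$ are independent of the matrices of that round. Comparing with a fixed point at which $\ell=\mp1$ gives

$$\mathbb E_\pm[\text{Net-SReg}(T)]\ge c_f\delta\sum_{t\le T_0}(1\pm\bar\ell_t).$$

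The two right-hand sides sum to $2c_f\delta T_0$. Some realization of one environment therefore has expected regret at least $c_f\delta T_0$. ∎

### E. Proof of Theorem 4

Draw the $X_{i,t}$ independently as in Lemma 5, and set $g_{i,t}=g_{X_{i,t}}$. Let $\varpi$ be smooth and supported in $\mathbb B_1$, with $\varpi(0)=1$. With $\ell$ as above and $\varepsilon\le1$, define two environments by

$$f_{i,t}^\pm(x,y)=\pm c_f\varepsilon^2\ell(x)\,\varpi\big((y-y_{i,t}^*)/\varepsilon\big).$$

Assumption 2 holds for some $c_f>0$ independent of $\varepsilon$, and $F_t=\pm c_f\varepsilon^2\ell$.

Run the algorithm with every outer query answered by zero. Each point at which it queries $f_{i,t}$ is computed from at most $K$ products with $X_{i,t}$ and from independent data. By Lemma 5, the probability that any such point lies within $\varepsilon$ of the corresponding $y^*_{i,t}$ is at most $3NTC\varepsilon^s$. Choose $\varepsilon=cT^{-1/s}$ so that this is at most $1/2$.

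Outside that event, the algorithm behaves identically in the two environments, and its two static regrets sum to $2c_f\varepsilon^2T$. Both regrets are always nonnegative. Some instance therefore has expected regret at least $c_f\varepsilon^2T/2=cT^{1-2/s}$. ∎

### F. Proof of Corollary 1

Theorem 1 and Theorem 3 with $T_0=T$ give the threshold and the lower bound in (i).

For the upper bound in (i), run $\lfloor K/2\rfloor$ steps of Nesterov's method on $g$ to obtain $y$. Run as many steps on $\frac12v^TA(y)v-v^T\nabla_yf(x,y)$, whose minimizer has norm at most $C_f/\mu$. By (3) and (9), the estimate $\nabla_xf(x,y)-B(y)v$ has error at most $Ce^{-K/(4\sqrt\kappa)}$. Lemma 1 with $\theta=1/2$ gives the stated bound, for every $K$.

The upper bound in (ii) is Theorem 2. For the lower bound, take $f_{i,t}=c_fs_t\ell(x)$ with independent uniform signs $s_t$. The expected regret is $c_f\mathbb E|\sum_ts_t|\ge c\sqrt T$.

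These two upper bounds give the upper bound in (iii). For $\kappa\ge2$, we have $\ln(1/\rho)\le5/(2\sqrt\kappa)$. Also $K^{-7}\ge ce^{-K/\sqrt\kappa}$, with $c$ depending only on $\kappa$. If $K^*\le p/2$, part (i) therefore gives

$$ce^{-6K^*/\sqrt\kappa}\,T\le C_*\sqrt T.$$

Taking logarithms yields $K^*\ge\frac{\sqrt\kappa}{12}\ln T-C$. ∎
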